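# A Sharp Bottleneck Requirement for Least Squares ReLU Networks in Functional Multiple-index Models with Smooth Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how narrow the first layer of a ReLU network must be for unpenalized least squares to be rate optimal in a functional multiple-index model with fully observed curves. Let $d$ be the number of indices, $p$ the smoothness of the link, and $s$ the combined smoothness of the covariate and the index functions. Liu and Chatla (2026) attain the minimax rate $n^{-\kappa_*}$, up to logarithms, with a bottleneck network. When $2p>ds$, their upper bound for equal-width networks has the smaller exponent $\kappa=(1+\frac1{2s}+\frac d{4p})^{-1}$. We show that this loss is real. (i) Let $2p>ds$, and consider all fully connected networks whose hidden widths are at least two and whose first layer is at least $n^{-\gamma}$ times as wide as the widest. The best worst-case exponent of least squares over these architectures is $\min\{(1+\gamma)\kappa,\kappa_*\}$. (ii) At one fixed model with a Gaussian process covariate, their three-term risk bound is attained up to a factor $n^{o(1)}$ by every least squares fit. This holds for every tuning at which their bound is informative, provided that the depth exceeds a constant and the width grows at a mild rate.

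## 1 Introduction

A functional multiple-index model expresses a scalar response as an unknown function of finitely many linear projections of a curve (Chen et al., 2011). Liu and Chatla (2026) fit it by least squares over ReLU networks that take $D$ basis coefficients as input. Their networks have depth $L$, first-layer width $W_1$, and later width $W$. For fully observed curves, their Theorem 3 bounds the excess risk, up to logarithms, by

$$\Gamma=\frac{(DW_1+W^2L)L}{n}+D^{-2s}+(WL)^{-4p/d}.\tag{1.1}$$

Define

$$\kappa_*=\min\Big\{\frac{2s}{2s+1},\frac{2p}{2p+d}\Big\},\qquad \kappa=\Big(1+\frac1{2s}+\frac d{4p}\Big)^{-1}.$$

With $W_1$ bounded, (1.1) yields the minimax exponent $\kappa_*$. With $W_1=W$ and $2p>ds$, it yields only $\kappa<\kappa_*$ (their Remark 1). This is a comparison of upper bounds. The equal-width class contains the bottleneck class, so a finer analysis might have shown that the bottleneck is unnecessary.

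For covariates of fixed dimension, equal-width networks are nearly optimal whether they are wide or deep (Kohler and Langer, 2021), and recent work removes the logarithmic factors for suitable network classes (Ou and Bölcskei, 2024; Nagler, 2026). Lower bounds on the VC dimension (Bartlett et al., 2019), or on the minimax risk over a network class (Golestaneh et al., 2024), do not determine the risk at a smooth target. The closest work is that of Fan et al. (2024). In fixed dimension, they prove lower bounds for Huber and least squares networks by exhibiting a poor network with small empirical loss, under a distribution that may depend on the architecture. Chatterjee (2014) and Kur and Rakhlin (2021) bound the error of least squares from below over convex classes. To our knowledge, the minimax bound was the only lower bound available for equal-width networks in the functional model.

Our contributions are as follows.

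(i) For $2p>ds$, we find the exact trade-off between the first-layer width and the rate. Let $0\le\gamma<\kappa_*/\kappa-1$. For each large $n$, we construct one model with Gaussian noise at which every least squares fit with $W_1\ge n^{-\gamma}\max_lW_l$ has risk at least of order $(n^{1+\gamma}\sqrt{\log n})^{-\kappa}$. The result covers all depths, all numbers of coefficients, and all width profiles with widths at least two, simultaneously. The case $\gamma=0$ shows that the equal-width exponent $\kappa$ cannot be improved by any tuning rule.

(ii) We construct a model that does not depend on $n$, with a Gaussian process covariate, at which every fit has risk $\Gamma n^{o(1)}$. Here the first term of (1.1) must be at most $(\log n)^{-2}$, $W_1\ge2d$, and $L$ must exceed a constant. We also need $W\to\infty$ for bounded noise, or $\log W\gg\sqrt{\log n}$ for sub-Gaussian noise. When $p\ge ds$, it follows that polynomial depth destroys optimality even with a bottleneck.

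Section 2 gives the setting and a general two-sided bound. Sections 3 and 4 present the two lower bounds, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 General Framework

We observe $n$ independent copies of $(X,Y)$, where

$$Y=F_0(X)+\epsilon,\qquad X=\sum_{k\ge1}\xi_k\varphi_k,$$

and $\{\varphi_k\}$ is the trigonometric basis of $L_2([0,1])$. The network input is $Z=(\xi_1,\ldots,\xi_D)$. The excess risk of $f$ is $\mathcal E(f)=\mathbb E\{f(Z)-F_0(X)\}^2$.

### 2.1 Networks and Least Squares Fits

An architecture consists of $D$ and hidden widths $W_1,\ldots,W_L$. We write $W=\max_lW_l$. Its class $\mathcal F$ consists of all fully connected ReLU networks of this shape, with arbitrary real weights and with output clipped to $[-B,B]$.

The architecture is *bottleneck-equal-width* (BEW) if $W_2=\cdots=W_L=W$, and *equal-width* (EW) if also $W_1=W$. For a BEW architecture, put

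$$V=(DW_1+W^2L)L.$$

This has the order of the number of parameters times the depth.

A *fit* is any $\widehat f\in\mathcal F$ such that

$$\sum_{i=1}^n\{Y_i-\widehat f(Z_i)\}^2\le\inf_{f\in\mathcal F}\sum_{i=1}^n\{Y_i-f(Z_i)\}^2+1.\tag{2.1}$$

Fits always exist, and every exact minimizer is a fit.

### 2.2 A Two-sided Excess Risk Bound

**Assumption A1.** *The noise is independent of $X$, symmetric, and not almost surely zero. It satisfies $\mathbb Ee^{t\epsilon}\le e^{C_\epsilon t^2/2}$ for all $t$. Moreover, $|F_0|\le B/2$.*

Set $\theta=1$ if $\epsilon$ is bounded and $\theta=2$ otherwise. For a BEW architecture, let $\mathcal E_{1/2}$ be the infimum of $\mathcal E$ over networks with input $Z$, depth $L-1$, and widths $\lfloor W_1/2\rfloor,\lfloor W/2\rfloor,\ldots,\lfloor W/2\rfloor$.

**Theorem 1.** *Under Assumption A1, there are $c,C>0$, depending only on $B$ and the law of $\epsilon$, such that the following holds for every BEW architecture with $W_1\ge2$, $\min(W,L)\ge C$, and $V\log W\le cn$.*

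*(i) With probability at least $1-2e^{-n}-3n^{-V}$, every fit satisfies*
$$\mathcal E(\widehat f)\le C\Big(\mathcal E_{1/2}+\frac{V\log n}n\Big).$$

*(ii) Suppose that $Z$ is Gaussian with nonsingular covariance and that $\mathcal E_{1/2}\le cV\log(W)/n$. With probability at least $1-Ce^{-cV}$, every fit satisfies*
$$\mathcal E(\widehat f)\ge\frac{V\log W}{n}\exp\Big\{-C\Big(\frac{\log n}{\log W}\Big)^{\theta}\Big\}-\frac1n.$$

Part (i) is an oracle inequality of a standard kind (Györfi et al., 2002). When $W$ is at least a fixed power of $n$, part (ii) matches it up to a constant. In particular, the input layer contributes $DW_1L\log(n)/n$, however quickly the variances of the coefficients decay.

The main difficulty in (ii) is that a network could fit the noise through thin spikes, which barely affect $\mathcal E$. The usual comparison of empirical and population norms is too coarse to exclude this, as Kur and Rakhlin (2021) point out. We show that spikes lower the training loss by less than an oscillation spread over the whole input space does.

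## 3 Lower Bound I – All Fully Connected Architectures

Fix $m_1>3/2$, $m_2\ge1$, and integers $p,d\ge1$. Put $s=m_1+m_2$ and $z_k=k^{m_1}\xi_k$. The model is

$$F_0(X)=h_0(U),\qquad U=(\langle X,\beta_1\rangle,\ldots,\langle X,\beta_d\rangle).$$

**Assumption B1.** *For a constant $R$, the following conditions hold.*

*(i) For all $k$ and $t>0$, $\mathbb P(|z_k|>t)\le Re^{-t^2/R^2}$ and $\sum_l|\mathrm{Corr}(z_k,z_l)|\le R$. Also $\sum_k(\mathbb Ez_k)^2\le R$. A correlation with a constant is taken to be zero.*

*(ii) For each $j$, $\sum_kk^{2m_2}\langle\beta_j,\varphi_k\rangle^2\le R$.*

*(iii) $|h_0|\le B/2$, and all partial derivatives of $h_0$ of order at most $p$ are continuous and bounded by $R$.*

Assumptions A1 and B1 imply the conditions of Theorem 3 of Liu and Chatla (2026) for one fully observed predictor. That theorem concerns BEW architectures with $W_1\ge2d$, $W,L\to\infty$, and $D,W,L\le n$. It gives

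$$\mathcal E(\widehat f)\le C\Gamma(\log n)^C\quad\text{with probability at least }1-C\log(n)/n.\tag{3.1}$$

The tolerance in (2.1) only adds $1/n$ to their basic inequality. Their minimax lower bound $n^{-\kappa_*}$ is proved on submodels that satisfy both assumptions.

**Theorem 2.** *Let $2p>ds$ and $0\le\gamma<\gamma_*:=\kappa_*/\kappa-1$. There are constants $R,c>0$, free of $n$, and for every large $n$ a model $P_n$ with $N(0,1)$ noise satisfying Assumptions A1 and B1, for which the following holds with probability at least $1-e^{-n^c}$. For all $D,L\ge1$, all widths $W_1,\ldots,W_L\ge2$ with $W_1\ge n^{-\gamma}W$, and every fit,*
$$\mathcal E(\widehat f)\ge c\big(n^{1+\gamma}\sqrt{\log n}\big)^{-\kappa}.$$

Neither the model nor the event depends on the architecture. The bound therefore applies when the architecture is selected by validation or by an oracle. It also applies to networks with more parameters than observations.

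The exponent comes from three constraints, stated here without logarithms. Risk $r$ requires $D\gtrsim r^{-1/(2s)}$ to resolve the indices, and $WL\gtrsim r^{-d/(4p)}$ to resolve the link. Each of the $DW_1$ input weights can then store about $L$ signs of the noise, which the later layers read out. This forces $nr\gtrsim DW_1L=(W_1/W)\,D\,(WL)$.

**Corollary 1.** *Let $2p>ds$ and $0\le\gamma\le\gamma_*$. There is a sequence of BEW architectures with $W_1\ge n^{-\gamma}W$ whose fits, under Assumptions A1 and B1, have risk at most $Cn^{-(1+\gamma)\kappa}(\log n)^C$ with probability tending to one.*

Thus $n^{\gamma_*}$ is, on the polynomial scale, the smallest ratio $W/W_1$ compatible with the minimax rate. For example, take $m_1=2$, $m_2=1$, $d=2$, and $p=6$. The minimax exponent is $6/7$, the best EW exponent is $4/5$, and the first layer must be narrower than the widest by a factor $n^{1/14}$.

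**Remark 1** (Discrete observations). The curves under $P_n$ have $D_1=o(n^{1/(2s+1)})$ basis terms. On an equispaced grid with more than $D_1$ intervals, the trapezoidal rule recovers these coefficients exactly. All further computed coefficients are linear functions of them. Theorem 2 therefore also holds for trapezoidal inputs on such a grid.

## 4 Lower Bound II – A Fixed Gaussian Model

The design in Theorem 2 is finitely supported and changes with $n$. We now consider the fixed Gaussian process

$$X=\sum_{k\ge1}k^{-m_1}z_k\varphi_k,\qquad z_k\text{ independent }N(0,1).\tag{4.1}$$

**Theorem 3.** *Let $X$ follow (4.1), and let the noise be as in Assumption A1. There are $h_0,\beta_1,\ldots,\beta_d$ satisfying Assumption B1 and a constant $C$, all free of $n$, such that the following holds for large $n$ with probability at least $1-C/n^2$. For every BEW architecture with*
$$2d\le W_1\le W,\qquad\min(W,L)\ge C,\qquad V\le n/(\log n)^2,\tag{4.2}$$
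*every fit satisfies*
$$\frac{\Gamma}{(\log n)^{C}}\exp\Big\{-C\Big(\frac{\log n}{\log W}\Big)^\theta\Big\}-\frac1n\le\mathcal E(\widehat f)\le\Gamma(\log n)^C.$$

The statistical term of Liu and Chatla (2026) has order $V(\log n)^3/n$. The last condition in (4.2) therefore holds whenever their bound is informative. Some restriction on size is unavoidable for a continuous design, because a large enough network can minimize the training loss by adding thin spikes to a good approximation.

**Corollary 2.** *In the setting of Theorem 3, let $w_n\to\infty$ if the noise is bounded, and let $\log(w_n)/\sqrt{\log n}\to\infty$ otherwise. On the event of that theorem, uniformly over architectures satisfying (4.2) and $W\ge w_n$, every fit has $\mathcal E(\widehat f)=\Gamma n^{o(1)}$ and*
$$\mathcal E(\widehat f)\ge n^{-o(1)}\max\Big\{\Big(\frac{W_1}{Wn}\Big)^{\kappa},\Big(\frac{W_1L}{n}\Big)^{\frac{2s}{2s+1}}\Big\}.\tag{4.3}$$

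When $2p>ds$, the first term separates the two architectures at a single distribution. All EW fits covered by the corollary have risk at least $n^{-\kappa-o(1)}$, while a well-tuned BEW fit has risk $n^{-\kappa_*+o(1)}$.

When $p\ge ds$, we have $\kappa_*=2s/(2s+1)$. The second term then shows that an optimal architecture in this range must have $W_1L=n^{o(1)}$. So depth cannot replace width here, although it can in fixed dimension (Kohler and Langer, 2021).

## 5 Conclusion and Limitations

For least squares in functional multiple-index models with $2p>ds$, a narrow first layer is necessary for worst-case optimality, and $\gamma_*$ gives the required amount of narrowing. At a fixed Gaussian model, no term of (1.1) can be improved by a power of $n$ in the range of Corollary 2.

The results have several limitations. They concern global least squares with unrestricted weights, and do not cover weight penalties, early stopping, or the particular solutions found by gradient descent. The exponents are exact, but the logarithmic factors are not. For unbounded noise, Corollary 2 excludes very narrow networks, which are covered only by the worst-case Theorem 2. Finally, we do not address the sharpness of the discretization term in the bound of Liu and Chatla (2026).

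## References

Achour, E. M., Foucault, A., Gerchinovitz, S., and Malgouyres, F. (2022). A general approximation lower bound in $L^p$ norm, with applications to feed-forward neural networks. *NeurIPS*.

Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63).

Bartlett, P. L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *The Annals of Statistics*, 42.

Chen, D., Hall, P., and Müller, H.-G. (2011). Single and multiple index functional regression models with nonparametric link. *The Annals of Statistics*, 39.

Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12.

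Fan, J., Gu, Y., and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? *The Annals of Statistics*, 52. arXiv:2203.10418.

Golestaneh, P., Taheri, M., and Lederer, J. (2024). How many samples are needed to train a deep neural network? arXiv:2405.16696.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *The Annals of Statistics*, 49.

Kur, G. and Rakhlin, A. (2021). On the minimal error of empirical risk minimization. *COLT*. arXiv:2102.12066.

Liu, R. and Chatla, S. B. (2026). A deep learning framework for scalar-on-function models. *NeurIPS*.

Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53.

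Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Ou, W. and Bölcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Shen, Z., Yang, H., and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. *Journal de Mathématiques Pures et Appliquées*, 157.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, second edition. Springer.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.

## A Technical Proofs

The constants $c,C$ may change from line to line, and never depend on $n$ or on the architecture. Define the *gain* of $f$ by

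$$G(f)=\sum_{i=1}^n(2\epsilon_i\Delta_i-\Delta_i^2),\qquad\Delta_i=f(Z_i)-F_0(X_i).$$

Condition (2.1) says that $G(\widehat f)\ge\sup_{\mathcal F}G-1$. As in Chatterjee (2014), we compare the largest gain in the class with the gain available near $F_0$.

A network can be widened by adding idle units, and deepened using $x=x_+-(-x)_+$. Lemmas 6–8, which construct networks, are in Section A.5.

### A.1 Preliminary Lemmas

**Lemma 1.** *Fix inputs $u_1,\ldots,u_M$ and thresholds $t_1,\ldots,t_M$. Networks with a given architecture and $S$ parameters produce at most $(CMWL)^{S(L+1)}$ vectors $(1\{f(u_k)>t_k\})_{k\le M}$.*

*Proof.* This is the argument of Bartlett et al. (1998). By the bound of Warren (1968), $N$ polynomials of degree at most $l$ in $S$ variables have at most $(CNl)^S$ sign patterns. Once the activation patterns in the layers before $l$ are fixed, the preactivations of layer $l$ are at most $MW$ polynomials of degree at most $l$ in the parameters. Multiply the resulting bounds over the hidden layers and the output. □

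**Lemma 2.** *There is $c_0=c_0(d)>0$ such that the following holds for large $M$. Fix $u_k\in\mathbb R^d$ and $t_k\in\mathbb R$ for $k\le M$, and let $\omega_k$ be independent uniform signs. With probability at least $1-e^{-M/16}$, every network with $d$ inputs and $WL\le c_0\sqrt{M/\log M}$ satisfies $\omega_k\{f(u_k)-t_k\}\le0$ for at least $M/4$ values of $k$.*

*Proof.* Each such network belongs to an EW class with $S\le CW^2L$, and there are at most $M$ relevant pairs $(W,L)$. By Lemma 1, the total number of patterns is at most $M\exp(Cc_0^2M)\le e^{M/16}$ when $c_0$ is small. By Hoeffding's inequality, $\omega$ disagrees with a given pattern in fewer than $M/4$ places with probability at most $e^{-M/8}$. A union bound completes the proof. □

**Lemma 3.** *Let $\mathcal T\subset[-1,1]^n$ be finite, with pairwise Euclidean distances at least $a$. For independent uniform signs $r_i$,*
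$$\mathbb E\max_{t\in\mathcal T}\sum_ir_it_i\ge c\min\{a\sqrt{\log|\mathcal T|},a^2\}.$$

*Proof.* This is the Sudakov minoration for Bernoulli processes; see Talagrand (2021, Section 6.4). □

### A.2 Proofs of Results in Section 2

**Lemma 4.** *Suppose that Assumption A1 holds, and consider a BEW architecture with $V\le n$. For $r>0$, $t\ge0$, and $\lambda\ge1$,*

$$\mathbb P\{\exists f\in\mathcal F:\mathcal E(f)<r,\ G(f)>t\}\le2e^{-n}+2\exp\{CV\log n-\lambda(t-C)+(nr+1)e^{C\lambda^\theta}\},\tag{A.1}$$

$$\mathbb P\{\exists f\in\mathcal F:\mathcal E(f)>r,\ G(f)>-t\}\le2e^{-n}+2\exp\{CV\log n+Ct-cnr\}.\tag{A.2}$$

*Proof.* The inequalities defining the events are strict, so it suffices to consider rational weights. For (A.2), we may assume that $nr$ exceeds a large constant, since otherwise the bound is trivial.

**Step 1.** Following Devroye (1982), extend the covariate sample to $n^2$ independent points. Let $Q(f)$ be the average of $\Delta_j^2$ over all of them, and note that $|\Delta_j|\le2B$.

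Given a training sample in either event, choose a witness $f$. With conditional probability at least $1/2$, it satisfies

$$Q(f)\le2r+4B^2/n\ \text{ in case (A.1)},\qquad Q(f)\ge r/4\ \text{ in case (A.2)}.$$

The first claim is Markov's inequality. The second is Chebyshev's inequality, using $\mathrm{Var}(\Delta_j^2)\le4B^2\mathcal E(f)$. At the cost of a factor two, we may thus replace the condition on $\mathcal E$ by the corresponding condition on $Q$.

**Step 2.** By exchangeability, we may condition on the $n^2$ covariates and take the training set to be a uniform $n$-subset, with independent noise.

Apply Lemma 1 at these points with all thresholds in $n^{-1}\mathbb Z\cap[-B,B]$. Among the vectors $(\Delta_j)_{j\le n^2}$ that meet the condition on $Q$, choose one for each pattern. This gives a $1/n$-net in the supremum norm with at most $e^{CV\log n}$ elements.

Outside an event of probability $e^{-n}$, we have $\sum_i|\epsilon_i|\le Cn$. Passing to the net then changes $G$ by at most $C$.

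**Step 3.** Put $\phi_\lambda(u)=\mathbb Ee^{\lambda(2\epsilon u-u^2)}$. For a vector in the net, Maclaurin's inequality gives

$$\mathbb Ee^{\lambda G}\le\Big\{n^{-2}\sum_{j\le n^2}\phi_\lambda(\Delta_j)\Big\}^n.$$

For $|u|\le2B$ and $\lambda\ge1$, symmetry and the power series of $\cosh$ give

$$\phi_\lambda(u)\le\mathbb E\cosh(2\lambda\epsilon u)\le1+\frac{u^2}{4B^2}\mathbb E\cosh(4B\lambda\epsilon)\le1+u^2e^{C\lambda^\theta}.$$

For $\lambda_0=1/(4C_\epsilon)$, we instead have $\phi_{\lambda_0}(u)\le e^{-\lambda_0u^2/2}\le1-cu^2$. The exponential Markov inequality and a union bound over the net give (A.1) and (A.2), respectively. □

*Proof of Theorem 1.* Put $H=V\log W$. Clipping to $[-B/2,B/2]$ takes one layer and does not increase the risk. Hence there is a network $f_*$ of depth $L$ and widths $\lfloor W_1/2\rfloor,\lfloor W/2\rfloor,\ldots$ such that $|f_*|\le B/2$ and $\mathcal E(f_*)\le\mathcal E_{1/2}+1/n$.

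Write $\Delta_i^*$ for its errors. They are bounded, so

$$\mathbb E\exp\{-2\epsilon_i\Delta_i^*+2(\Delta_i^*)^2\}\le\mathbb Ee^{C(\Delta_i^*)^2}\le1+C\mathcal E(f_*).$$

Therefore, with probability at least $1-e^{-t}$,

$$\sum_i\{2\epsilon_i\Delta_i^*-2(\Delta_i^*)^2\}\ge-Cn\mathcal E(f_*)-t.\tag{A.3}$$

**Step 1: the upper bound.** Take $t=V\log n$ in (A.3). Every fit then has $G(\widehat f)\ge G(f_*)-1>-C(n\mathcal E_{1/2}+V\log n)$. Part (i) follows from (A.2), with $r$ a large multiple of $\mathcal E_{1/2}+V\log(n)/n$.

**Step 2: a network correlated with the noise.** An invertible affine change of the input can be absorbed in the first layer, so assume that $Z\sim N(0,I_D)$.

Apply Lemma 7 with widths $\lceil W_1/2\rceil$ and $\lceil W/2\rceil$. After discarding some members, we obtain a family $\mathcal G$ of $[0,1]$-valued networks such that $cH\le\log|\mathcal G|\le H$ and $\mathbb E(g-g')^2\ge c$ for distinct members.

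Let $e_i=\min(|\epsilon_i|,1)$. If $H/n$ is small enough, Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-cn}$,

$$\sum_ie_i^2\{g(Z_i)-g'(Z_i)\}^2\ge cn\quad\text{for all }g\ne g'.$$

Also $\sum_i\epsilon_i^2\le Cn$ with probability at least $1-e^{-n}$. Condition on values of $(X_i,|\epsilon_i|)_{i\le n}$ with these two properties, and write $\epsilon_i=r_i|\epsilon_i|$. The contraction principle and Lemma 3 give

$$\mathbb E_r\max_g\sum_i\epsilon_ig(Z_i)\ge\mathbb E_r\max_g\sum_ir_ie_ig(Z_i)\ge2c_1\sqrt{nH}.$$

Changing $r_i$ changes the first maximum by at most $2|\epsilon_i|$. By the bounded differences inequality, with probability at least $1-e^{-cH}$ some $g\in\mathcal G$ satisfies $\sum_i\epsilon_ig(Z_i)\ge c_1\sqrt{nH}$.

**Step 3: every fit has a large gain.** Let $a=(c_1/2)\sqrt{H/n}$, which is at most $B/2$ when $H/n$ is small. Running $f_*$ and $g$ in parallel shows that $f_*+ag\in\mathcal F$. Moreover,

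$$G(f_*+ag)\ge\sum_i\{2\epsilon_i\Delta_i^*-2(\Delta_i^*)^2\}+2ac_1\sqrt{nH}-2a^2n.$$

The last two terms sum to $c_1^2H/2$. Apply (A.3) with $t=c_1^2H/8$. Choose the constants in the theorem so that $n\mathcal E_{1/2}/H$ is small and $H$ is large. Then every fit has $G(\widehat f)>c_2H$, where $c_2=c_1^2/8$.

**Step 4: a large gain forces a large risk.** In (A.1), take $t=c_2H$ and $\lambda=C_1\log n/\log W$. Define $r$ by $(nr+1)e^{C\lambda^\theta}=H$. If $r\le0$, there is nothing to prove.

Otherwise, use $\lambda H=C_1V\log n$ and $H\le V\log n$. For large $C_1$, the exponent in (A.1) is at most $-V\log n$. Hence every fit has $\mathcal E(\widehat f)\ge r$, outside an event of total probability $Ce^{-cV}$. This proves (ii). □

### A.3 Proofs of Results in Section 3

*Proof of Theorem 2.* We use five steps.

**Step 1: parameters.** Put $\kappa'=(1+\gamma)\kappa<\kappa_*$. For a constant $\eta\in(0,1)$ chosen below, define

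$$\delta=\eta(n^{1+\gamma}\sqrt{\log n})^{-\kappa/2},\qquad\nu=\lceil\delta^{-1/p}\rceil,\qquad M=\nu^d,\qquad K=c_0\sqrt{M/\log M},$$

$$K_0=\lfloor n^{-\gamma}K/6\rfloor,\qquad D_0=\lceil\delta^{-1/s}\rceil,\qquad D_1=D_0+d+2,\qquad N=D_0K_0.$$

Since $\kappa'<2s/(2s+1)$, we have $n^{-\gamma}K=n^{1-\kappa'(1+1/(2s))+o(1)}\to\infty$. For large $n$, it follows that

$$N\asymp\frac{n^{-\gamma}\delta^{2-2/\kappa}}{\sqrt{\log n}}=\eta^{-2/\kappa}n\delta^2,$$

with constants free of $\eta$. Fix $\eta$ so that $N\ge10^6n\delta^2$.

Now $N=n^{1-\kappa'+o(1)}$ and $M=n^{\kappa'd/(2p)+o(1)}$. Since $\kappa'<2p/(2p+d)$, we have $M=o(N)$.

**Step 2: the model.** Let $\mathbf e_k$ denote the coordinate vectors and $\mathbf 1=(1,\ldots,1)\in\mathbb R^d$. Let the law of $z=(z_k)$ be the equal mixture of the uniform laws on

$$\mathcal X_1=\{-\mathbf e_1\pm\mathbf e_{D_1}\},$$

$$\mathcal X_2=\big\{\big((\mathbf k+\tfrac12\mathbf 1)/\nu,0,0,\ldots\big):\mathbf k\in\{0,\ldots,\nu-1\}^d\big\},$$

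$$\mathcal X_3=\big\{x_{kl}^\pm=(l/K_0)\mathbf e_{d+1}\pm4^{l-K_0}\mathbf e_{d+1+k}:1\le k\le D_0,\ 0\le l<K_0\big\}.$$

All coordinates are bounded by one. Each coordinate after the first $d+1$ is centered and uncorrelated with all others. Thus Assumption B1(i) holds.

Take $\beta_1=\varphi_1+D_1^{-m_2}\varphi_{D_1}$ and $\beta_j=j^{m_1}\varphi_j$ for $2\le j\le d$. Then B1(ii) holds, and

$$U=(z_1+D_1^{-s}z_{D_1},z_2,\ldots,z_d).$$

Fix a smooth $\psi$ that is compactly supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. Choose signs $\omega_{\mathbf k}$ for which the conclusion of Lemma 2 holds at the points $(\mathbf k+\frac12\mathbf 1)/\nu$ with zero thresholds. Set

$$h_0(u)=c_h\Big\{\nu^{-p}\sum_{\mathbf k}\omega_{\mathbf k}\psi(\nu u-\mathbf k)+(u_1+1)\psi(u+\mathbf e_1+\tfrac12\mathbf 1)\Big\}.$$

The summands have disjoint supports, so B1(iii) holds for a small constant $c_h\le1$. The function $F_0$ equals $\pm c_hD_1^{-s}$ on $\mathcal X_1$, equals $c_h\nu^{-p}\omega_{\mathbf k}$ on $\mathcal X_2$, and vanishes on $\mathcal X_3$. In particular, $|F_0|\le\delta$ on the support.

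**Step 3: small architectures.** If $D<D_1$, the two points of $\mathcal X_1$ give the same input. Every $f\in\mathcal F$ then has

$$\mathcal E(f)\ge c_h^2D_1^{-2s}/3\ge c\delta^2.$$

If $WL\le K$, the restriction of a network to $\mathcal X_2$ is a network with $d$ inputs covered by Lemma 2. On a quarter of $\mathcal X_2$, its value is zero or has the wrong sign. Hence

$$\mathcal E(f)\ge c_h^2\nu^{-2p}/12\ge c\delta^2.$$

It remains to treat $D\ge D_1$ and $WL>K$. In this case $W_1L\ge6K_0$.

**Step 4: storing signs in the first layer.** We claim that, for any signs $\pi_{kl}$, there is a network $g$ with the given architecture such that

$$g=0\text{ on }\mathcal X_1\cup\mathcal X_2,\qquad g(x_{kl}^-)=-g(x_{kl}^+),\qquad\tfrac13\le\pi_{kl}g(x_{kl}^+)\le\tfrac12.\tag{A.4}$$

The construction adapts the bit extraction idea of Bartlett et al. (1998).

Let $J=\lceil W_1/2\rceil$ and $\ell=\max(1,\lfloor L/2\rfloor)$. Then $J\ell\ge W_1L/6\ge K_0$. Set $\pi_{kl}=1$ for $l\ge K_0$. For $0\le j<J$, define $w_j\in\mathbb R^{D_0}$ by

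$$w_{jk}=\tfrac12\sum_{i'=0}^{\ell-1}\pi_{k,j\ell+i'}4^{K_0-j\ell-i'}.$$

Apply Lemma 6(a) with $y=z_{d+1}$, $x=(z_{d+2},\ldots,z_{d+1+D_0})$, and cut points $(j\ell-\frac12)/K_0$ for $1\le j<J$. The support is finite, so one choice of $A$ works at all its points. Using $2J-1\le W_1$ units, the first layer thus yields a scalar $\Lambda$ that vanishes on $\mathcal X_1\cup\mathcal X_2$ and satisfies

$$\Lambda(x_{k,j\ell+i}^\pm)=\pm\tfrac12\sum_{i'=0}^{\ell-1}\pi_{k,j\ell+i'}4^{i-i'},\qquad0\le i<\ell.$$

After multiplication by $1/2$, the terms with $i'<i$ are even integers. Those with $i'>i$ have total absolute value at most $1/6$. Therefore $\Lambda(x_{kl}^+)$ lies within $1/6$ of $\pi_{kl}/2$ modulo $2$.

Put $r_\ell=(4^\ell-1)/6$. On the support, $|\Lambda|\le r_\ell$. We also have $2r_\ell\le2^{L-1}$ and $r_\ell\equiv1/2$ modulo $2$. Let $\tau(x)=\mathrm{dist}(x,2\mathbb Z)$. By Lemma 6(b), two units in each of the remaining $L-1$ layers compute

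$$g=\tau(\Lambda+r_\ell)-\tfrac12=\tau(\Lambda+\tfrac12)-\tfrac12.$$

The map $x\mapsto\tau(x+\frac12)-\frac12$ is odd and $2$-periodic. It equals $\frac12-|x-\frac12|$ on $[0,1]$. This proves (A.4).

**Step 5: one event for all remaining architectures.** For a support point $x$, let $p_x$ be its probability, $n_x$ its sample count, and $S_x$ the sum of the noise variables observed there. There are at most $3N$ support points, and $p_x\ge1/(6N)$.

By Chernoff's bound, all counts satisfy $np_x/2\le n_x\le2np_x$ with probability at least $1-e^{-n^c}$. Given such counts, the variables $S_x/\sqrt{n_x}$ are independent standard Gaussians. Outside a further event of probability $Ce^{-cN}$,

$$\sum_x\frac{S_x^2}{p_x}\le9nN,\qquad\sum_{k,l}|S_{x_{kl}^+}-S_{x_{kl}^-}|\ge\frac N2\sqrt{\frac n{6N}}\ge\frac{\sqrt{nN}}5.$$

By Cauchy–Schwarz, every function $\Delta$ then satisfies

$$\Big|\sum_i\epsilon_i\Delta(X_i)\Big|\le3\sqrt{nN\,\mathbb E\Delta(X)^2}.\tag{A.5}$$

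In (A.4), take $\pi_{kl}$ to be the sign of $S_{x_{kl}^+}-S_{x_{kl}^-}$. Then $\sum_i\epsilon_ig(Z_i)\ge\sqrt{nN}/15$.

Let $a=\frac4{15}\sqrt{N/n}$. Since $a\to0$, clipping does not change $ag$ on the support. The functions $g$ and $F_0$ are never both nonzero there. Applying (A.5) to $F_0$ gives

$$G(ag)\ge\frac{2a}{15}\sqrt{nN}-\frac{na^2}4-6\delta\sqrt{nN}-n\delta^2\ge\Big(\frac4{225}-0.007\Big)N.$$

For large $n$, every fit therefore has $G(\widehat f)\ge N/100$. On the other hand, (A.5) gives $G(\widehat f)\le6\{nN\mathcal E(\widehat f)\}^{1/2}$. Hence $\mathcal E(\widehat f)\ge N/(600^2n)\ge\delta^2$. □

*Proof of Corollary 1.* With $\kappa'=(1+\gamma)\kappa\le\kappa_*$, take

$$D=\lceil n^{\kappa'/(2s)}\rceil,\quad W=\lceil n^{\kappa'd/(4p)}\rceil,\quad L=\lceil\log n\rceil,\quad W_1=\max\{2d,\lceil n^{-\gamma}W\rceil\}.$$

The definition of $\kappa$ gives $Dn^{-\gamma}W/n\asymp n^{-\kappa'}$. The inequality $\kappa'\le\kappa_*$ gives $(D+W^2)/n\le Cn^{-\kappa'}$. Thus $\Gamma\le Cn^{-\kappa'}(\log n)^2$, and (3.1) applies. □

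### A.4 Proofs of Results in Section 4

The next lemma combines the counting approach to approximation lower bounds (Yarotsky, 2017; Achour et al., 2022) with a random series of the kind used for individual lower bounds (Györfi et al., 2002).

**Lemma 5.** *There is $h_0$ satisfying Assumption B1(iii) and vanishing outside $[0,1]^d$ such that every clipped network $f$ with $d$ inputs satisfies*
$$\int_{[0,1]^d}(f-h_0)^2\ge c(WL)^{-4p/d}\{\log(2WL)\}^{-4-2p/d}.$$

*Proof.* Let $\psi$ be as in Section A.3, and let $\omega_{j\mathbf k}$ be independent uniform signs. Define

$$h_0(u)=\sum_{j\ge1}a_j\sum_{\mathbf k\in\{0,\ldots,2^j-1\}^d}\omega_{j\mathbf k}\psi(2^ju-\mathbf k),\qquad a_j=c_hj^{-2}2^{-jp}.$$

The series converges in $C^p$. For small $c_h$, we have $|h_0|\le B/2$ and $a_j\le B/2$.

Fix a large $j$, put $M_j=2^{jd}$, and condition on the signs at all other levels. For $y\in[1/4,3/4]^d$, apply Lemma 2 at the points $2^{-j}(\mathbf k+y)$. Use the sum of the other levels as the thresholds. Call $y$ *good* if the conclusion of that lemma holds.

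By Fubini's theorem and Markov's inequality, the good values fill at least half of $[1/4,3/4]^d$ with probability at least $1-2e^{-M_j/16}$. By the Borel–Cantelli lemma, we can fix signs for which this holds for all $j\ge j_0$.

Suppose that $j\ge j_0$ and $WL\le c_0\sqrt{M_j/\log M_j}$. For each good $y$, the unclipped network has error at least $a_j$ at a quarter of the points. The same holds after clipping, because $|h_0|+a_j\le B$. Integrating over $y$ gives

$$\int_{[0,1]^d}(f-h_0)^2\ge2^{-d-3}a_j^2.$$

The smallest eligible $j$ satisfies $M_j\le C(WL)^2\log(2WL)$ and $j\le C\log(2WL)$. This gives the claim. □

*Proof of Theorem 3.* Take $h_0$ from Lemma 5, and let

$$\beta_1=\varphi_1+\sum_{k>d}\frac{k^{-m_2-1/2}}{\log k}\varphi_k,\qquad\beta_j=j^{m_1}\varphi_j\quad(2\le j\le d).$$

Assumption B1 holds, and $U$ has independent nondegenerate Gaussian coordinates. Write $b=D^{-2s}+(WL)^{-4p/d}$, so that $\Gamma=V/n+b$. Under (4.2), we have $D,W,L\le n$.

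**Step 1: the approximation term.** Since $(Z,U)$ is Gaussian, we can write $Z=AU+Z^\perp$ with $Z^\perp$ independent of $U$. Given $Z^\perp$, the map $u\mapsto f(Au+Z^\perp)$ is a clipped network with $d$ inputs and the same hidden widths as $f$.

The density of $U$ is bounded below on $[0,1]^d$. Lemma 5 therefore gives $\mathcal E(f)\ge(WL)^{-4p/d}(\log n)^{-C}$ for all $f\in\mathcal F$.

**Step 2: the truncation term.** Let $U^{(D)}=\mathbb E(U\mid Z)$. For $D\ge d$, we have $U=U^{(D)}+\delta_D\zeta\mathbf e_1$, where $\zeta\sim N(0,1)$ is independent of $Z$ and

$$\delta_D^2=\sum_{k>D}\frac{k^{-2s-1}}{(\log k)^2}\asymp\frac{D^{-2s}}{\{\log(2D)\}^2}.$$

Cauchy–Schwarz and Gaussian integration by parts give

$$\mathcal E(f)\ge\mathbb E\,\mathrm{Var}(F_0\mid Z)\ge\mathbb E\big[\{\mathbb E(F_0\zeta\mid Z)\}^2\big]=\delta_D^2\,\mathbb E\big[\{\mathbb E(\partial_1h_0(U)\mid Z)\}^2\big].$$

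By martingale convergence, the last expectation tends to $\mathbb E[\{\partial_1h_0(U)\}^2]$ as $D\to\infty$. This limit is positive because $h_0$ is nonzero and compactly supported.

Since $\mathbb E\,\mathrm{Var}(F_0\mid Z)$ is nonincreasing in $D$, we obtain $\mathcal E(f)\ge cD^{-2s}\{\log(2D)\}^{-2}$ for all $D\ge1$. Together with Step 1, this gives

$$\mathcal E(f)\ge b(\log n)^{-C}\quad\text{for all }f\in\mathcal F.\tag{A.6}$$

**Step 3: the upper bound.** We have $\lfloor W_1/2\rfloor\ge d$ and $\mathbb E\|U-U^{(D)}\|^2\le CD^{-2s}$. Lemma 8 gives $\mathcal E_{1/2}\le b(\log n)^{C_1}$.

There are at most $n^4$ architectures satisfying (4.2), and each has $V\ge6$. Theorem 1(i) and a union bound give the upper bound with probability at least $1-C/n^2$.

**Step 4: the statistical term.** If $V/n\le b(\log n)^{C_1+1}$, the lower bound follows from (A.6).

Otherwise, Theorem 1(ii) applies for large $n$, and $\Gamma\le2V/n$. Moreover, $V/n\ge D^{-2s}\ge V^{-2s}$, so $V\ge n^{1/(2s+1)}$. The failure probabilities over these architectures sum to at most $Cn^4\exp(-cn^{1/(2s+1)})$. □

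*Proof of Corollary 2.* The conditions on $w_n$ give $(\log n/\log W)^\theta=o(\log n)$. By (1.1), we have $D\ge\Gamma^{-1/(2s)}$, $WL\ge\Gamma^{-d/(4p)}$, and $\Gamma\ge DW_1L/n$. Hence

$$\Gamma^{1+1/(2s)}\ge\frac{W_1L}n\ge\frac{W_1}{Wn}\Gamma^{-d/(4p)}.$$

So $\Gamma$ is at least the maximum in (4.3). In particular, $\Gamma\ge n^{-2s/(2s+1)}$, which makes the term $1/n$ in Theorem 3 negligible. Both claims follow. □

### A.5 Network Construction Lemmas

Recall that $\tau(x)=\mathrm{dist}(x,2\mathbb Z)$.

**Lemma 6.** *(a) Let $t_1<\cdots<t_{J-1}$ cut $\mathbb R$ into open intervals $I_0,\ldots,I_{J-1}$, and let $w_0,\ldots,w_{J-1}$ be vectors. For each $A>0$ there is an affine combination $\Lambda_A(y,x)$ of $2J-1$ ReLU units with the following property. For each fixed $(y,x)$ with $y\in I_j$, we have $\Lambda_A(y,x)=\langle w_j,x\rangle$ for all large $A$.*

*(b) For integers $b\ge2$ and $k\ge0$, some network with $k$ hidden layers of width $b$ equals $\tau$ on $[0,b^k]$.*

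*Proof.* For (a), take

$$\Lambda_A=(\langle w_0,x\rangle+A)_+-A+\sum_{j=1}^{J-1}\Big[\{\langle w_j-w_{j-1},x\rangle+A(y-t_j)\}_+-\{A(y-t_j)\}_+\Big].$$

For large $A$, the $j$th bracket equals $\langle w_j-w_{j-1},x\rangle1\{y>t_j\}$, and the sum telescopes.

Part (b) is the sawtooth construction of Telgarsky (2016). On $[0,1]$, the map $u\mapsto\tau(bu)$ has $b$ linear pieces, so $b$ units compute it. Apply this map $k$ times to $x/b^k$, and use $\tau(b\tau(u))=\tau(bu)$. □

**Lemma 7.** *Let $Z\sim N(0,I_D)$. Every BEW architecture with $W_1\ge1$ and $\min(W,L)\ge C$ contains at least $\exp(cV\log W)$ networks with values in $[0,1]$ such that $\mathbb E\{g(Z)-g'(Z)\}^2\ge c$ for distinct members.*

*Proof.* **Case 1: $DW_1\ge W^2L$.** Here $D\ge2$. Write $Z=(y,x)$ with $x\in\mathbb R^{D-1}$. Put $J=\lceil W_1/2\rceil$ and $K=W^{L-2}$.

Let $\mathcal W$ be a maximal $1$-separated subset of the ball in $\mathbb R^{D-1}$ with center $(K/16)\mathbf e_1$ and radius $K/32$. Comparing volumes gives $Q:=|\mathcal W|\ge(K/32)^{D-1}$. Distinct $w,w'\in\mathcal W$ satisfy

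$$\|w\|\le K/8,\qquad\|w-w'\|\ge1,\qquad\|w+w'\|\ge1.$$

A Hamming ball of radius $J/2$ in $\mathcal W^J$ has at most $2^JQ^{J/2}$ elements. Greedy selection therefore gives at least $(\sqrt Q/2)^J\ge\exp(cDW_1L\log W)$ words, any two of which differ in at least $J/2$ positions.

Cut the range of $y$ into $J$ intervals of equal probability. For each word, let the first layer compute $K/2+\Lambda_A$ as in Lemma 6(a). Let the next $L-2$ layers apply Lemma 6(b) with $b=W$. Let the last layer clip to $[0,1]$.

As $A\to\infty$, these finitely many networks converge almost surely and in $L_2$. It therefore suffices to separate their limits. For $y\in I_j$, the limit equals $\tau(K/2+\langle w_j,x\rangle)$ whenever $|\langle w_j,x\rangle|\le K/2$. By Chebyshev's inequality, this last condition fails with probability at most $1/16$.

Since $\tau(u)\equiv\pm u$ modulo $2$,

$$|\tau(u)-\tau(v)|\ge\min\{\tau(u-v),\tau(u+v)\}.$$

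Let $\zeta$ be Gaussian with any mean and with variance at least one. Its density $\rho$ is unimodal, so $\sum_{k\in\mathbb Z}\rho(t+2k)\le\frac12+\max\rho\le1$. Hence $\mathbb P\{\tau(\zeta)\le1/16\}\le1/8$.

Apply this to $\langle w-w',x\rangle$ and to $K+\langle w+w',x\rangle$. On each interval where two words differ, their limits differ by more than $1/16$ with conditional probability at least $1-\frac28-\frac2{16}=\frac58$. These intervals have total probability at least $1/2$, which proves the separation.

**Case 2: $DW_1<W^2L$.** Theorem 1.1 of Shen et al. (2022) implies the following for $\min(W,L)\ge C$. Every function on $[0,1]$ with Lipschitz constant $\lambda$ is uniformly within $C\lambda/(W^2L^2\log W)$ of a network of width $W$ and depth $L-2$.

Take $M=\lfloor c'W^2L^2\log W\rfloor$ with $c'$ small. For $\omega\in\{0,1\}^M$, let $\phi_\omega(u)=\omega_k\tau(2Mu)$ on $[(k-1)/M,k/M]$. These functions are $2M$-Lipschitz, so each has a network approximation with uniform error at most $1/20$.

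The Varshamov–Gilbert bound gives $2^{M/8}$ words at pairwise Hamming distance at least $M/8$. The corresponding functions $\phi_\omega$ are at $L_2([0,1])$ distance at least $24^{-1/2}>1/5$.

Feed the positive part of the first input coordinate into each approximation, and clip the output to $[0,1]$. The resulting networks have depth $L$, use one first-layer unit, and are at $L_2([0,1])$ distance at least $1/10$. The Gaussian density is bounded below on $[0,1]$, so the claim follows. □

**Lemma 8.** *Let $h_0$ satisfy Assumption B1(iii) and vanish outside $[0,1]^d$. Let $U^{(D)}$ be a linear function of $Z$. If $\min(W,L)\ge C$, there is a BEW network $f$ with first-layer width $d$ such that*
$$\mathcal E(f)\le C\,\mathbb E\|U-U^{(D)}\|^2+C\Big(\frac{\log W\log L}{WL}\Big)^{4p/d}.$$

*Proof.* Two layers of width $d$ apply $u\mapsto1-(1-u_+)_+$ to each coordinate of $U^{(D)}$. This projects onto $[0,1]^d$ and does not change the value of $h_0$.

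By Theorem 1.1 of Lu et al. (2021), for $\min(W,L)\ge C$ some network of width $W$ and depth $L-2$ approximates $h_0$ uniformly on $[0,1]^d$ within $C\{\log W\log L/(WL)\}^{2p/d}$. Compose the two networks, and use the Lipschitz continuity of $h_0$ to compare $h_0(U^{(D)})$ with $h_0(U)$. □
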